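\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{framed}
\usepackage{hyperref}

\newcommand{\LTL}{\mathbf{LTL}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Op}{\mathbf{O}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PTIME}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\set}[1]{\left\{ #1 \right\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{open}{Open problem}

\begin{document}

\title{The Hardness of Learning Linear Temporal Formulas,\\ by Counting Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fijalkow and Lagarde that learning linear temporal logic (LTL)
formulas from examples is $\NP$-complete for the fragments $\LTL(\X,\wedge)$, $\LTL(\F,\wedge)$ and
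$\LTL(\F,\X,\wedge,\vee)$.
Instead of rewriting a separating formula, we count the positions it uses in the positive word.
For the last two fragments the same count gives logarithmic hardness of approximation,
over three and two letters respectively.
\end{abstract}

\section{Introduction}

This paper is about passive learning of Linear Temporal Logic ($\LTL$):
we are given positive and negative words, and we want a smallest formula which is true on the former
and false on the latter.
For deterministic automata the analogous problem is $\NP$-hard~(\cite{Gold78}),
and hard to approximate~(\cite{PittW93}).

\vskip1em
Fijalkow and Lagarde~\cite{FL21} proved that the problem is $\NP$-complete for three fragments of $\LTL$,
and stated a logarithmic lower bound on approximation for each of them.
Mascle, Fijalkow and Lagarde~\cite{MFL} later classified all fragments of $\LTL(\F,\G,\X,\wedge,\vee)$
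over fixed alphabets.
Bordais, Neider and Roy~\cite{BNR25} treat more operators, in a setting where the set of propositions
is part of the input.

\vskip1em
The proofs in~\cite{FL21} rewrite an arbitrary separating formula until it has a special shape.
For $\LTL(\F,\X,\wedge,\vee)$ this takes five inductions: one to remove disjunctions,
three to remove $\F$, and one to normalise what is left.
The outcome is $\NP$-hardness only, because the optimum of the constructed instances is known in advance
up to a factor $3$.
The treatment of $\X$ in~\cite{MFL} starts from the same reduction.
The only logarithmic lower bound listed there is for $\LTL(\F,\wedge)$ over an unbounded alphabet,
and it also goes through a normal form.

\vskip1em
\textbf{Our contributions.}
We prove the following theorem, where $n$ is the number of negative words.
The only result we use without proof is the hardness of set cover.

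\begin{theorem}\label{thm:main}
The learning problem is $\NP$-complete for $\LTL(\X,\wedge)$ over two letters,
for $\LTL(\F,\wedge)$ over three letters, and for $\LTL(\F,\X,\wedge,\vee)$ over two letters.
For the last two fragments and every $\eps > 0$, a polynomial time $(1-\eps)\ln(n)$-approximation
algorithm would imply $\PTIME = \NP$.
All lower bounds hold with a single positive word.
\end{theorem}

This contains Theorems 2, 4, 6, 8, 9 and 10 of~\cite{FL21}, with one necessary exception.
Their Theorem~4 also claims a logarithmic lower bound for $\LTL(\X,\wedge)$.
That claim is false unless $\PTIME = \NP$, and it was corrected in~\cite{MFL}:
the fragment has a $3$-approximation algorithm.

The idea of the proof is that a formula of size $s$ needs at most $s$ positions to accept a word,
and still accepts if other positions are deleted.
We take a positive word made of long blocks, and negative words in which some blocks are slightly shorter.
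To reject a negative word, a formula must then use all of one of the shortened blocks.
So the blocks it uses entirely form a hitting set, and it pays for each of them.

\begin{itemize}
\item Section~\ref{sec:prelim} defines witnesses, which record the positions used by a formula.
\item Section~\ref{sec:X_and} treats $\LTL(\X,\wedge)$.
The reduction is that of~\cite{FL21} and the ratio $3$ is that of~\cite{MFL};
witnesses shorten the normalisation.
\item Section~\ref{sec:F_and} treats $\LTL(\F,\wedge)$.
The construction follows, up to parameters, the three-letter $\NP$-hardness reduction of~\cite{MFL},
to which we owe the use of long blocks.
Our analysis is a single count, and it also gives hardness of approximation.
\item Section~\ref{sec:F_X_and_or} treats $\LTL(\F,\X,\wedge,\vee)$, and is the main simplification.
With a different reduction the five inductions become one paragraph.
This also gives what is, to our knowledge, the first proof of the logarithmic lower bound stated
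in~\cite{FL21} for this fragment.
\end{itemize}
Section~\ref{sec:conclusions} discusses duality and what remains open.

\section{Preliminaries}
\label{sec:prelim}

Words are finite and non-empty, and $w(i)$ is the letter of $w$ at position $i \in [1,|w|]$.
Formulas are built from letters using $\wedge$ and $\vee$, with their usual meaning, and $\X$ and $\F$:
\begin{itemize}
\item $w,i \models c$ if $w(i) = c$;
\item $w,i \models \X\phi$ if $i < |w|$ and $w,i+1 \models \phi$;
\item $w,i \models \F\phi$ if $w,i' \models \phi$ for some $i' \in [i,|w|]$.
\end{itemize}
We abbreviate $w,1 \models \phi$ as $w \models \phi$.
A fragment is named after the operators it allows.
The size $|\phi|$ is the number of nodes in the syntax tree of $\phi$.

\paragraph*{The learning problem.}
A formula is \emph{separating} if it holds on all positive words and on no negative word.
For each fragment we consider the following problem.
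\begin{framed}
\begin{tabular}{ll}
\textbf{INPUT}: & positive words $u_1,\dots,u_n$, negative words $v_1,\dots,v_n$,\\
& and an integer $k$ written in binary,\\
\textbf{QUESTION}: & has the fragment a separating formula of size at most $k$?
\end{tabular}
\end{framed}
Words may be repeated, and $\ell$ denotes their maximal length.
All subformulas of a formula can be evaluated at all positions of a word in polynomial time.
So for membership in $\NP$ it is enough to show that a smallest separating formula, if there is one,
has polynomial size.

An $\alpha$-approximation algorithm returns a separating formula at most $\alpha$ times larger than a
smallest one, or reports that there is none.
A ratio which depends on $n$ is only required for large $n$.

\paragraph*{Witnesses.}
A \emph{witness} for $\phi$ on $u$ labels nodes of the syntax tree of $\phi$ with positions of $u$,
from the root down.
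The root gets label $1$, and at a node with label $i$:
\begin{itemize}
\item for $\wedge$ both children get label $i$, and for $\vee$ one chosen child does
(the other subtree stays unlabelled);
\item for $\X$ the child gets label $i+1$, and for $\F$ it gets some label $i' \ge i$;
\item for a letter $c$ we require $u(i) = c$.
\end{itemize}
This only restates the semantics: $u \models \phi$ if and only if there is a witness.
One is found in polynomial time by evaluating all subformulas and then descending from the root.
A position is \emph{visited} if it labels a node, and \emph{read} if it labels a leaf.
We write $V$ for the set of visited positions and $R \subseteq V$ for the set of read positions.

Witnesses and Lemma~\ref{lem:transfer} below are standard in other terms:
see the homomorphisms of conjunctive queries~\cite{CM77}, or the satisfying assignments of temporal
path queries~\cite{FKRSWZ23}.

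\begin{lemma}[Counting]\label{lem:count}
Every witness for $\phi$ satisfies $|\phi| \ge |V| + 2|R| - 2$.
\end{lemma}
\begin{proof}
The tree has at least $|R|$ leaves, hence at least $|R|-1$ binary nodes.
Labels change only from a unary node to its child, so every visited position other than $1$ labels
the child of a unary node.
Hence there are at least $|V|-1$ unary nodes.
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Consider a witness for $\phi$ on $u$, a word $v$, and a non-decreasing map $f : V \to [1,|v|]$
with $f(1) = 1$ and $v(f(i)) = u(i)$ for all $i \in R$.
If $\X$ occurs in $\phi$, assume also that $f(i+1) = f(i)+1$ whenever $i,i+1 \in V$.
Then $v \models \phi$.
\end{lemma}
\begin{proof}
Applying $f$ to every label gives a witness for $\phi$ on $v$.
\end{proof}

\paragraph*{Hitting sets.}
All reductions start from non-empty sets $T_1,\dots,T_n \subseteq [1,m]$, with $n \ge 1$ and $m$ in unary.
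A \emph{hitting set} is a set $H \subseteq [1,m]$ which meets every $T_j$.

\begin{theorem}[\cite{Karp72,DinurS14}]\label{thm:hitting}
Deciding whether there is a hitting set of size at most $k$ is $\NP$-hard.
For every $\eps > 0$, unless $\PTIME = \NP$, no polynomial time algorithm finds a hitting set
within a factor $(1-\eps)\ln(n)$ of the minimum size.
\end{theorem}

This problem is set cover with universe $[1,n]$.
Corollary~1.5 of~\cite{DinurS14} has the size of the instance in place of $n$, which implies the form above.
As usual, this is how we read the ratio $(1-o(1))\log(n)$ of~\cite{FL21}.

\begin{lemma}\label{lem:reduction}
Fix a fragment.
Suppose that for every fixed rational $\eps \in (0,1)$ we can compute from $T_1,\dots,T_n$,
in polynomial time, a positive word $u$, negative words $v_1,\dots,v_n$ and an integer $W \ge 1$ such that:
\begin{enumerate}
\item[(a)] for every hitting set $H$ there is a separating formula of size at most $W(|H|+\eps)$;
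\item[(b)] from every separating formula $\phi$ we can compute in polynomial time a hitting set $H$
with $W|H| \le |\phi|$.
\end{enumerate}
Then learning this fragment with a single positive word is $\NP$-hard, and for no $\eps > 0$ does it have
a polynomial time $(1-\eps)\ln(n)$-approximation algorithm, unless $\PTIME = \NP$.
\end{lemma}
\begin{proof}
There is a hitting set of size at most $k$ if and only if there is a separating formula of size less
than $W(k+1)$, which gives $\NP$-hardness.
Let $h \ge 1$ be the minimum size of a hitting set.
A $(1-\eps)\ln(n)$-approximation algorithm followed by (b) finds a hitting set of size at most
$(1-\eps)\ln(n)\,(h+\eps) \le (1-\eps^2)\ln(n)\,h$, so Theorem~\ref{thm:hitting} applies.
\end{proof}

\section{$\LTL(\X,\wedge)$}
\label{sec:X_and}

\subsection*{Normalisation}

For a word $u$ and a non-empty set $I = \set{i_1 < \dots < i_p}$ of its positions,
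the \emph{pattern}~(\cite{FL21})
\[
P(u,I) = \X^{i_1-1}\bigl(u(i_1) \wedge \X^{i_2-i_1}(u(i_2) \wedge \cdots \wedge \X^{i_p-i_{p-1}} u(i_p))\bigr)
\]
holds on the words which agree with $u$ on $I$.
Its size is $\max I + 2|I| - 2$.

\begin{lemma}\label{lem:pattern}
If $\phi \in \LTL(\X,\wedge)$ holds on $u$, then $\phi$ is equivalent to a pattern $P(u,I)$
of size at most $|\phi|$.
\end{lemma}
\begin{proof}
Without $\F$ and $\vee$ a witness makes no choices, so its labels do not depend on the word,
and $V = [1,\max R]$.
Thus a word satisfies $\phi$ exactly when it agrees with $u$ on $R$.
Take $I = R$; the bound on the size is Lemma~\ref{lem:count}.
\end{proof}

\subsection*{An approximation algorithm}

\begin{theorem}\label{thm:X_NP}
Learning $\LTL(\X,\wedge)$ is in $\NP$, and has a $3$-approximation algorithm running in time $O(n\ell)$.
\end{theorem}
\begin{proof}
Let $C$ be the set of positions at which all positive words are defined and carry the same letter.
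By Lemma~\ref{lem:pattern} we only need to consider the patterns $P(u_1,I)$ with $I \subseteq C$.
Let $t_j$ be the first position of $C$ at which $v_j$ is undefined or differs from $u_1$.
If some $t_j$ does not exist, no formula is separating.
Otherwise let $t = \max_j t_j \le \ell$.
Every separating pattern has size at least $\max I \ge t$,
and $P(u_1, C \cap [1,t])$ is separating and has size less than $3t$.
\end{proof}

This implies the logarithmic upper bound of~\cite[Theorem~3]{FL21}, since $3 < \ln(n)$ for $n > 20$.
For bounded $n$ one can even find the optimum: among positions of $C$ which reject the same negative words
keep the leftmost, and try all subsets of the at most $2^n$ positions kept.

\subsection*{Hardness result}

\begin{theorem}\label{thm:X_hard}
Learning $\LTL(\X,\wedge)$ over $\set{a,b}$ with a single positive word is $\NP$-hard.
\end{theorem}
\begin{proof}
Let $u = a^{m+1}$ and $T_{n+1} = \set{m+1}$.
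For $j \in [1,n+1]$, obtain $v_j$ from $u$ by writing $b$ at the positions in $T_j$.
The pattern $P(u,I)$ is separating exactly when $I = H \cup \set{m+1}$ for a hitting set
$H \subseteq [1,m]$ of $T_1,\dots,T_n$, and its size is then $m+1+2|H|$.
By Lemma~\ref{lem:pattern}, there is a hitting set of size at most $k$ if and only if
there is a separating formula of size at most $m+1+2k$.
\end{proof}

\section{$\LTL(\F,\wedge)$}
\label{sec:F_and}

The \emph{fattern}~(\cite{FL21}) of a word $x = c_1 \dots c_p$ is the formula
\[
\F(c_1 \wedge \F(c_2 \wedge \cdots \wedge \F c_p)),
\]
of size $3p-1$.
Its meaning does not change if two equal consecutive letters of $x$ are merged.
If there are no such letters we call $x$ \emph{non-repeating};
the fattern then holds on $w$ exactly when $x$ is a subword (that is, a subsequence) of $w$.

Membership in $\NP$ is proved as in~\cite{FL21,FKRSWZ23}. It plays no role in the lower bound.

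\begin{theorem}\label{thm:F_NP}
Learning $\LTL(\F,\wedge)$ is in $\NP$.
\end{theorem}
\begin{proof}
A fattern which holds at some position holds at all earlier ones.
So for fatterns $\psi_1,\dots,\psi_q$ with $q \ge 1$ and a letter $c$ we have
\[
\F \bigwedge_s \psi_s \equiv \bigwedge_s \psi_s
\qquad\text{and}\qquad
\F\Bigl(c \wedge \bigwedge_s \psi_s\Bigr) \equiv \bigwedge_s \F(c \wedge \psi_s),
\]
the latter by considering the first occurrence of $c$.
Applied from the leaves up, these rules turn every satisfiable formula into a conjunction of letters
and fatterns.
Do this to a separating formula, and keep for each negative word one conjunct which rejects it.
After merging repetitions, each of these is a letter or the fattern of a subword of $u_1$.
Their conjunction is separating and has size at most $3n\ell$.
\end{proof}

\subsection*{Hardness result}

\begin{theorem}\label{thm:F_hard}
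Learning $\LTL(\F,\wedge)$ over $\set{a,b,c}$ with a single positive word is $\NP$-hard.
For no $\eps > 0$ does it have a polynomial time $(1-\eps)\ln(n)$-approximation algorithm,
unless $\PTIME = \NP$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:reduction} with $N = \lceil 4m/\eps \rceil$ and $W = 6N-2$.
The positive word
\[
u = \bigl((ab)^{N+1}c\bigr)^m
\]
has $m$ blocks, and $v_j$ is obtained from it by shortening block $i$ to $(ab)^N c$ for each $i \in T_j$.

\vskip1em
(a) Given a hitting set $H$, obtain $x$ from $u$ by replacing block $i$ with $ac$ for each $i \notin H$.
This is a non-repeating subword of $u$.
Both $x$ and $v_j$ contain exactly $m$ letters $c$, so an embedding of $x$ into $v_j$ would send
each block into the block with the same index.
This is impossible for $i \in H \cap T_j$.
Hence the fattern of $x$ is separating.
As $|x| \le 2N|H| + 3m$, its size is at most $W|H| + 11m \le W(|H|+\eps)$.

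\vskip1em
(b) Given a separating formula $\phi$, compute a witness for it on $u$.
Call \emph{inner} the $2N$ positions of a factor $(ab)^{N+1}$ other than its first and last, and let
\[
H = \set{i \in [1,m] : \text{all inner positions of block $i$ are read}}.
\]
Suppose that $H$ misses $T_j$.
In each block $i \in T_j$ choose an unread inner position and merge it with its two neighbours,
turning $aba$ into $a$ or $bab$ into $b$.
The result is $v_j$.
The merging map is non-decreasing, fixes $1$, and preserves the letter of every read position.
So $v_j \models \phi$ by Lemma~\ref{lem:transfer}, a contradiction.
Thus $H$ is a hitting set, in particular non-empty, and Lemma~\ref{lem:count} gives
$|\phi| \ge 3|R| - 2 \ge 6N|H| - 2 \ge W|H|$.
\end{proof}

\section{$\LTL(\F,\X,\wedge,\vee)$}
\label{sec:F_X_and_or}

\begin{theorem}\label{thm:FX_NP}
Learning $\LTL(\F,\X,\wedge,\vee)$ is in $\NP$.
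\end{theorem}
\begin{proof}
If a positive word is a prefix of a negative word, then no formula is separating,
by Lemma~\ref{lem:transfer} with $f$ the identity.
Otherwise $\bigvee_j P(u_j,[1,|u_j|])$ is separating, and has size at most $3n\ell$.
\end{proof}

\subsection*{Hardness result}

\begin{theorem}\label{thm:FX_hard}
Learning $\LTL(\F,\X,\wedge,\vee)$ over $\set{a,b}$ with a single positive word is $\NP$-hard.
For no $\eps > 0$ does it have a polynomial time $(1-\eps)\ln(n)$-approximation algorithm,
unless $\PTIME = \NP$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:reduction} with $W = N = \lceil 4m/\eps \rceil$.
The positive word
\[
u = (a^N b)^m
\]
has $m$ blocks, and $v_j$ is obtained from it by shortening block $i$ to $a^{N-1}b$ for each $i \in T_j$.

\vskip1em
(a) Given a hitting set $H$, let $\Op_i$ stand for $\X^N$ if $i \in H$ and for $\F$ otherwise.
The formula
\[
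\Op_1\bigl(b \wedge \X\,\Op_2(b \wedge \cdots \wedge \X\,\Op_m\, b)\bigr)
\]
has size at most $N|H| + 4m \le N(|H|+\eps)$.
In a witness on a word $a^{e_1}b \cdots a^{e_m}b$, its $m$ leaves get strictly increasing labels,
so the $i$-th leaf reads the $i$-th letter $b$.
Thus $\Op_i$ must lead from the first position of block $i$ to the last,
and the formula holds exactly when $e_i = N$ for all $i \in H$.
Since $H$ meets every $T_j$, it is separating.

\vskip1em
(b) Given a separating formula $\phi$, compute a witness for it on $u$, and let
\[
H = \set{i \in [1,m] : \text{all $N$ letters $a$ of block $i$ are visited}}.
\]
Each node has at most one label, so $N|H| \le |V| \le |\phi|$.
Suppose that $H$ misses $T_j$, and delete an unvisited $a$ from each block $i \in T_j$.
The result is $v_j$.
Visited positions keep their letters and their order, adjacent ones stay adjacent,
and position $1$ stays first.
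So $v_j \models \phi$ by Lemma~\ref{lem:transfer}, a contradiction.
Thus $H$ is a hitting set.
\end{proof}

Theorems~\ref{thm:X_NP} to~\ref{thm:FX_hard} together prove Theorem~\ref{thm:main}.
No argument restricts the letters which a formula may use, so the theorem also holds over larger alphabets,
and when the alphabet is part of the input.

\section{Dual results and open problems}
\label{sec:conclusions}

As noted in~\cite{FL21}, exchanging the positive and negative words transfers each result to the
De Morgan dual of the fragment.
There $\wedge$ and $\vee$ are swapped, the atoms are negated letters, and $\F$ becomes the globally
operator $\G = \neg\F\neg$.
Over finite words the dual of $\X$ has to be the weak next operator $\neg\X\neg$,
which is true at the last position.

Part (b) of the proof of Theorem~\ref{thm:F_hard} allows disjunctions,
and part (a) of the proof of Theorem~\ref{thm:FX_hard} does not use them.
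So the same lower bounds hold for $\LTL(\F,\wedge,\vee)$ over three letters
and for $\LTL(\F,\X,\wedge)$ over two.

\vskip1em
The method does not cover fragments with both $\F$ and $\G$, since a single $\G$ inspects a whole suffix.
Learning $\LTL(\F,\G,\X,\wedge,\vee)$ is $\NP$-complete by~\cite{MFL}.

\begin{open}
Does the $(1-\eps)\ln(n)$ lower bound hold for $\LTL(\F,\G,\X,\wedge,\vee)$ over a fixed alphabet?
\end{open}

\begin{thebibliography}{FKR{\etalchar{+}}23}
\bibitem[BNR25]{BNR25}
B.~Bordais, D.~Neider, and R.~Roy.
The complexity of learning LTL, CTL and ATL formulas.
In \emph{STACS}, LIPIcs 327, article 19, 2025.

\bibitem[CM77]{CM77}
A.~K. Chandra and P.~M. Merlin.
Optimal implementation of conjunctive queries in relational data bases.
In \emph{STOC}, 1977.

\bibitem[DS14]{DinurS14}
I.~Dinur and D.~Steurer.
Analytical approach to parallel repetition.
In \emph{STOC}, 2014. Numbering as in arXiv:1305.1979.

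\bibitem[FKR+23]{FKRSWZ23}
M.~Fortin, B.~Konev, V.~Ryzhikov, Y.~Savateev, F.~Wolter, and M.~Zakharyaschev.
Reverse engineering of temporal queries mediated by LTL ontologies.
In \emph{IJCAI}, 2023. arXiv:2305.01248.

\bibitem[FL21]{FL21}
N.~Fijalkow and G.~Lagarde.
The complexity of learning linear temporal formulas from examples.
In \emph{ICGI}, PMLR 153, pages 237--250, 2021. Numbering as in arXiv:2102.00876.

\bibitem[Gol78]{Gold78}
E.~M. Gold.
Complexity of automaton identification from given data.
\emph{Information and Control}, 37(3):302--320, 1978.

\bibitem[Kar72]{Karp72}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103, 1972.

\bibitem[MFL23]{MFL}
C.~Mascle, N.~Fijalkow, and G.~Lagarde.
Learning temporal formulas from examples is hard.
arXiv:2312.16336, revised version.

\bibitem[PW93]{PittW93}
L.~Pitt and M.~K. Warmuth.
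The minimum consistent DFA problem cannot be approximated within any polynomial.
\emph{Journal of the ACM}, 40(1):95--142, 1993.
\end{thebibliography}

\end{document}
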